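# Sharp Asymptotic Mesh Complexity of Constraint Certification by the Envelope of Curvature Bounded Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envelope method of Bae, Bai, Lee and Lee certifies a path constraint by enclosing all curvature bounded curves that fit the locations, directions and arc lengths at the mesh points. We determine how many mesh points such a certificate needs when the data are exact and the tolerance $\varepsilon$ tends to zero. For a fixed feasible path of length $\ell$ and curvature bound $\kappa_m$, in any dimension, $(1+o(1))\,\ell\sqrt{\kappa_m/(18\varepsilon)}$ points suffice. This many are necessary along a great circle of a spherical obstacle whose radius is three turning radii. For obstacles with $C^1$ boundary, we identify the coefficient of $\varepsilon^{-1/2}$ for each feasible path and compute it explicitly in the plane. In a fixed-wing example with an energy-plus-time cost, the lower bound persists when the trajectory is re-optimized.

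*Key words:* Reachability set; Envelope; Mesh refinement; Lower bound; Dubins car.

## 1 Introduction

Onboard guidance algorithms usually discretize an optimal control problem and impose its path constraints at finitely many mesh points. The trajectory can still enter a forbidden region between them, which is the *inter-sample collision problem* [6]. Adding mesh points reduces this risk but enlarges the problem to be solved in real time. It is therefore natural to ask how many points are needed to guarantee a violation of at most $\varepsilon$.

The simplest guarantee is that a curve of length $h$ and curvature at most $\kappa_m$ stays within $\kappa_mh^2/8$ of its chord. Margins of this type are used in recent certified planners [10], and they certify a feasible path with $O(\varepsilon^{-1/2})$ points. However, they make no use of the directions at the mesh points.

Bae, Bai, Lee and Lee [2] instead consider the *envelope* of all curvature bounded curves with the given length, end locations and end directions. In the plane, they describe its boundary by curves of at most five pieces, cover it by rectangles, and bisect each mesh interval whose rectangles intrude too far. Their termination argument uses only a speed bound and feasibility of the mesh points, and gives $O(\varepsilon^{-1})$ points. They give no lower bound and leave higher dimensions for future work. Reachability from one end in dimension three is treated in [3].

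The envelope is the smallest enclosure that these data allow, so a lower bound for it applies to every test based on them. Such a bound does not follow from the tightness of the chord margin. For a straight segment, for instance, the envelope is the segment itself.

Certified sampling has been studied for Lipschitz functions in [7] and [1]. The closest model is that of Baran and Demaine [4], who certify the distance from a point to a curve of bounded speed. Their envelopes are ellipses, and our certifying meshes are the analogue of their proof sets. These works determine sample counts up to constant or logarithmic factors. Exact asymptotic counts, given by integrals of a local density, are classical in polygonal approximation [8], and our counting argument follows that pattern. Our main task is to find the density, which leads to a nonconvex problem because the length is prescribed.

We assume exact data and let $\varepsilon\to0$. The results are as follows.

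1. In every dimension, a fixed feasible path of length $\ell$ can be certified with $(1+o(1))\,\ell\sqrt{\kappa_m/(18\varepsilon)}$ intervals. The constant $18$ is optimal.
2. If the forbidden region has $C^1$ boundary, then $\sqrt\varepsilon$ times the least number of intervals converges to an integral over the contact set. In the plane the integrand is explicit. Bisection with the exact envelope loses at most a factor of two in this limit.
3. In a fixed-wing problem with one circular no-fly zone, the same lower bound holds among all trajectories that cost no more than the true optimum.

These bounds concern guarantees valid for all curves that fit the data. They do not apply to tests that use the actual control between mesh points.

As in [2], C denotes an arc of maximal curvature and S a straight segment. The extremal curves below are built from small-angle versions of the CSC and CCC curves of [5] and [9], although the proofs do not use those results.

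Section 2 formulates the problem, and Section 3 analyzes the envelope on a short interval. Section 4 derives the mesh complexity. Section 5 treats the fixed-wing example, and Section 6 concludes.

## 2 Formulation of the Certification Problem

We measure lengths in units of the turning radius $1/\kappa_m$, so that $\kappa_m=1$. A path $\alpha:[0,\ell]\to\mathbb R^n$, $n\ge2$, is *admissible* if $|\alpha'|=1$ and $\alpha'$ is $1$-Lipschitz. The forbidden region is an open set $O$, and the violation at a point $p$ is $\delta(p)=\operatorname{dist}(p,\mathbb R^n\setminus O)$. An admissible path is *feasible* if it avoids $O$.

**Definition 1.** Let $\alpha$ be admissible and let $I\subset[0,\ell]$ be a closed interval. A *competitor* on $I$ is an admissible path $\beta:I\to\mathbb R^n$ with $\beta=\alpha$ and $\beta'=\alpha'$ at both ends of $I$. The *envelope* $\mathcal B(I)$ is the union of the images of all competitors, and $V(I)=\sup_{\mathcal B(I)}\delta$.

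In the plane, this is the set $\mathcal B'$ of [2], up to a similarity and with measurable controls. The competitors in our planar lower bounds have piecewise constant curvature, so they also belong to the control class of [2].

**Definition 2.** A mesh of $[0,\ell]$ *certifies* the tolerance $\varepsilon$ if $V(I)\le\varepsilon$ for each of its intervals. The least number of intervals in such a mesh is $N(\varepsilon)$.

A competitor can be spliced into $\alpha$ without losing admissibility. Hence $V$ is monotone under inclusion, and inserting mesh points preserves certification. Splicing also shows that a mesh which does not certify $\varepsilon$ admits a path with the same data and violation greater than $\varepsilon$. Thus every correct test based on these data needs at least $N(\varepsilon)$ intervals.

On an interval of length $h$, the function $\beta-\alpha$ and its derivative vanish at both ends, and $|\beta''-\alpha''|\le2$. Therefore
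$$|\beta-\alpha|\le h^2/4,\qquad |\beta'-\alpha'|\le h. \tag{1}$$
In particular, $V(I)\le h^2/4$ when $\alpha$ is feasible.

## 3 The Envelope on a Short Mesh Interval

In this section we magnify the envelope by $h^{-2}$ transversally to the path, identify its limit, and compute how far that limit extends.

### 3.1 The Limit Problem

Fix a unit vector $e$ and a curvature vector $\boldsymbol k\in e^\perp$ with $|\boldsymbol k|\le1$. Let $Y(\boldsymbol k)$ consist of the functions $y:[0,1]\to e^\perp$ with Lipschitz derivative such that
$$y=y'=0\ \text{ at }0\text{ and }1,\qquad |y''+\boldsymbol k|\le1,\qquad Q(y)\equiv\int\big(|y'|^2-2\boldsymbol k\cdot y\big)=0. \tag{2}$$
The last condition will express equality of lengths. The set $Y(\boldsymbol k)$ contains $0$ and is compact in $C^1$. For a unit vector $\nu\in e^\perp$, define
$$W(\boldsymbol k,\nu)=\max\{\nu\cdot y(t):y\in Y(\boldsymbol k),\ 0\le t\le1\}.$$
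Clearly $Y(0)=\{0\}$. Also $Y(\boldsymbol k)=\{0\}$ if $|\boldsymbol k|=1$, because $y''+\boldsymbol k$ lies in the unit ball and has mean $\boldsymbol k$.

**Lemma 3.** *Let $\alpha_j:[0,h_j]\to\mathbb R^n$ be admissible paths with*
$$h_j\to0,\qquad \alpha_j'(0)\to e,\qquad \frac1{h_j}\int_0^{h_j}|\alpha_j''-\boldsymbol k|\to0.$$
*For competitors $\beta_j$ of $\alpha_j$, put $y_j(t)=h_j^{-2}(\beta_j-\alpha_j)(h_jt)$.*

*(a) Every such sequence $y_j$ has a subsequence converging uniformly to an element of $Y(\boldsymbol k)$.*

*(b) Every element of $Y(\boldsymbol k)$ is the uniform limit of such a sequence.*

**Proof.** After rigid motions whose rotations tend to the identity, assume $\alpha_j(0)=0$ and $\alpha_j'(0)=e$. Consider the exponential map of the unit sphere,
$$\operatorname{Exp}(v)=e\cos|v|+v\,\frac{\sin|v|}{|v|},\qquad v\in e^\perp.$$
It is $1$-Lipschitz, and within distance $h$ of $e$ its inverse has derivative of norm $1+O(h^2)$.

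An admissible path of small length $h$ with these initial data thus has tangent $\operatorname{Exp}(hg(t))$ at arc length $ht$, where $g(0)=0$ and $|g'|\le1+O(h^2)$. Conversely, every $1$-Lipschitz $g:[0,1]\to e^\perp$ with $g(0)=0$ defines an admissible path. Its location is $hte+h^2\int_0^tg+O(h^3)$, and its curvature vector is $g'(t)+O(h)$. Two such paths have the same terminal data exactly when they give the same value of
$$\Psi_h(g)=\left(g(1),\ \int_0^1\frac{\sin(h|g|)}{h|g|}\,g,\ \int_0^1\frac{2-2\cos(h|g|)}{h^2}\right).$$
The integrands are smooth in $(h,g)$, and $\Psi_0(g)=(g(1),\int g,\int|g|^2)$.

The functions $g_j$ representing $\alpha_j$ converge uniformly to $t\boldsymbol k$. Write $g=y'+t\boldsymbol k$ with $y(0)=0$. By integration by parts, Eq. (2) says precisely that $g$ is $1$-Lipschitz, $g(0)=0$ and $\Psi_0(g)=\Psi_0(t\boldsymbol k)$. Part (a) follows from the Arzelà–Ascoli theorem.

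For (b), we may assume $0<|\boldsymbol k|<1$. Given $y\in Y(\boldsymbol k)$ and $0<\theta<1$, the function $\theta^2y(t/\theta)$, extended by zero, belongs to $Y(\boldsymbol k)$ and tends to $y$ as $\theta\to1$. By a diagonal argument, we may therefore assume that $y=0$ on $[\theta,1]$.

Let $g=y'+t\boldsymbol k$. On piecewise linear functions $\phi$ vanishing on $[0,\theta]$, the derivative of $\Psi_0$ at $g$ is
$$\phi\mapsto\Big(\phi(1),\ \int\phi,\ 2\int t\,\boldsymbol k\cdot\phi\Big).$$
A covector $(b_1,b_2,b_3)$ annihilating its range satisfies $b_2+2b_3t\boldsymbol k=0$ on $(\theta,1)$. Hence $b_2=0$ and $b_3=0$, and then $b_1=0$. So the derivative is onto.

Restrict it to a finite-dimensional subspace on which it is bijective. The implicit function theorem gives $\phi_j\to0$ in that subspace with $\Psi_{h_j}(g+\phi_j)=\Psi_{h_j}(g_j)$. Since $|g'|=|\boldsymbol k|<1$ on $(\theta,1)$, the function $g+\phi_j$ is $1$-Lipschitz for large $j$. It defines the required competitor. ∎

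### 3.2 A Sharp Bound in Every Dimension

**Theorem 4.** *In every dimension, each $y\in Y(\boldsymbol k)$ satisfies $\max|y|\le1/18$. Moreover, $W(\boldsymbol k,\nu)=1/18$ if and only if $\boldsymbol k=\nu/3$.*

**Proof.** We first describe the extremal. Let $g_*$ start at $-1/6$ and have slopes $+1,-1,+1$ on the three thirds of $[0,1]$. Put $y_*(t)=\int_0^tg_*+t(1-t)/6$. Direct computation gives $y_*\nu\in Y(\nu/3)$ and
$$y_*\big(\tfrac12+\zeta\big)=\tfrac1{18}-\tfrac23\zeta^2\qquad(|\zeta|\le\tfrac16).$$

Now let $y\in Y(\boldsymbol k)$, and let $|y|$ attain its maximum $H>0$ at $t_0=\frac12+\zeta$. Set $\nu=y(t_0)/H$, $f=\nu\cdot y$ and $k=\nu\cdot\boldsymbol k$. Since $f'(0)=f'(t_0)=0$ and $|f''+k|\le1$, we have
$$f'(t)\le\min\{(1-k)t,\ (1+k)(t_0-t)\}\quad\text{on }[0,t_0].$$
Thus $H\le t_0^2/4$, and symmetrically $H\le(1-t_0)^2/4$. If $|\zeta|\ge1/30$, this gives $H\le49/900<1/18$.

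Assume from now on that $|\zeta|<1/30$. Put $g=y'+(t-\frac12)\boldsymbol k$ and $q(g)=\int|g|^2-|g(1)|^2/3$. Then
$$|g'|\le1,\quad g(0)=-g(1),\quad \int g=0,\quad q(g)=Q(y)=0,$$
and $y(t_0)=\int_0^{t_0}g+t_0(1-t_0)g(1)$. Let $\phi=g-g_*\nu$ and $\varphi=\nu\cdot\phi$. Expanding about $g_*\nu$ gives
$$H=y_*(t_0)+\int_0^{t_0}\varphi+t_0(1-t_0)\varphi(1),\qquad 0=2\int_0^1g_*\varphi-\frac{\varphi(1)}9+q(\phi). \tag{3}$$

Choose the multipliers $c=\frac12+3\zeta$ and $\lambda=\frac34+9\zeta^2$. They satisfy
$$\min\{c,1-c\}>0.4>\lambda/2. \tag{4}$$
Define the costate
$$p(t)=\begin{cases}(\frac13-t)(1-c-\lambda t),&0\le t\le\frac13,\\ (\frac13-t)\big(1-c-\lambda(\frac23-t)\big),&\frac13\le t\le t_0,\\ (t-\frac23)\big(c-\lambda(t-\frac13)\big),&t_0\le t\le\frac23,\\ (t-\frac23)\big(c-\lambda(1-t)\big),&\frac23\le t\le1.\end{cases}$$
It is continuous because $t_0-\frac13=c/3$, and Eq. (4) gives $p=|p|\,g_*'$. Furthermore,
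$$p'=2\lambda g_*+c-\mathbf 1_{[0,t_0]},\qquad p(0)+p(1)=\tfrac13=t_0(1-t_0)+\tfrac\lambda9.$$
Subtract $\lambda$ times the second identity of Eq. (3) from the first. Since $\varphi(0)=-\varphi(1)$ and $\int\varphi=0$, integration by parts yields
$$H=y_*(t_0)+\int_0^1p\varphi'-\lambda q(\phi).$$
The bound $|g_*'\nu+\phi'|\le1$ implies $2g_*'\varphi'\le-|\phi'|^2$. Hence
$$H\le y_*(t_0)-E+\frac\lambda3|\phi(1)|^2,\qquad E\equiv\int_0^1\Big(\lambda|\phi|^2+\frac{|p|}2|\phi'|^2\Big). \tag{5}$$

It remains to absorb the boundary term. Let $E_1$ and $E_3$ be the parts of $E$ on the first and last thirds. Apply the Cauchy–Schwarz inequality to
$$\phi(0)=\int_0^{1/3}\big(3\phi-(1-3t)\phi'\big).$$
By Eq. (4), $p\ge\lambda(\frac13-t)(\frac12-t)$ on this interval, so
$$|\phi(0)|^2\le E_1\left(\frac3\lambda+\frac6\lambda\int_0^{1/3}\frac{1-3t}{\frac12-t}\,dt\right)=\frac{9-3\ln3}{\lambda}\,E_1.$$
The same estimate holds for $\phi(1)$ and $E_3$. As $|\phi(0)|=|\phi(1)|$, Eq. (5) gives
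$$H\le\frac1{18}-\frac23\zeta^2-\frac{\ln3-1}2\,E.$$
Since $\ln3>1$, the bound follows. Equality forces $\phi=0$, and hence $\boldsymbol k=2g(1)=\nu/3$. ∎

### 3.3 Solution of the Limit Problem in the Plane

For $n=2$, write $W(k)=W(k\nu,\nu)$ and regard $y$ as a scalar. The vector $\nu$ will point into the forbidden region, so that $k>0$ corresponds to following a convex obstacle. Recall that $W(0)=W(\pm1)=0$.

**Theorem 5.** *Let $n=2$, $a=|k|\in(0,1)$ and $\tau=\sqrt{(1-a)/(1+a)}$. Let $a_0\approx0.2123$ be the value of $a$ at which $\tau^3-2\tau^2-4\tau+4=0$.*

*(i) If $1/3\le k<1$, then*
$$W(k)=\frac{1-k^2}{4}\left(2+\sqrt{\frac{2(3k-1)}{3k+1}}\right)^{-2}.$$

*(ii) If $0<k\le1/3$, then*
$$W(k)=\frac{(1-k^2)(1-x^2)}{16},$$
*where $x$ is the root in $[0,\tau]$ of $3(1-k)x^2-2\sqrt{1-k^2}\,x^3=1-3k$.*

*(iii) If $-a_0\le k<0$, then*
$$W(k)=\frac{a(1-a)(1-x^2)}{2\,(2+(1-\tau)x)^2},$$
*where $x$ is the positive root of $(1-\tau)x^3+6x^2=4$.*

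*(iv) If $-1<k\le-a_0$, then*
$$W(k)=\frac{(1-a^2)x^2}{4(1+x)^2},$$
*where $x$ is the positive root of $3(1+a)^2x^4+4(1+a)(1+3a)x^3+12a(1+a)x^2=4a^2$.*

*In each case, some maximizer is piecewise quadratic and equals $(1-k)t^2/2$ near $t=0$.*

**Proof.** Call $y:[0,T]\to\mathbb R$ a *ramp* of length $T$ if
$$y(0)=y'(0)=y'(T)=0,\qquad y(T)=1,\qquad |y''+k|\le1.$$
Define $Q$ for a ramp by the integral in Eq. (2), taken over $[0,T]$.

Suppose $y\in Y(k\nu)$ has maximum $H>0$. Cutting $y(\sqrt H\,t)/H$ at its maximum and reversing the second part gives two ramps. Their total length is $H^{-1/2}$, and their values of $Q$ sum to zero. Conversely, any such pair can be glued and rescaled. Therefore
$$W(k)^{-1/2}=\text{the least total length of two ramps with }Q_1+Q_2=0. \tag{6}$$

For a ramp, put $g=y'+k(t-T/2)$. Ramps correspond to $1$-Lipschitz functions $g$ with
$$g(0)=-\frac{kT}2,\quad g(T)=\frac{kT}2,\quad\int g=1,\qquad\text{and}\qquad Q=\int g^2-\frac{k^2T^3}{12}-kT. \tag{7}$$
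The largest $1$-Lipschitz function with these end values has integral $(1-k^2)T^2/4$. Hence ramps exist exactly for $T\ge T_*\equiv2/\sqrt{1-k^2}$. The ramp of length $T_*$ is unique, and its $g$ has slopes $+1,-1$.

We prove (i) by maximizing $Q$ for given $T$. Append to $g$ a piece of slope $-1$ and length $kT$. The result is a $1$-Lipschitz function on a circle of length $2A$, where $A=(1+k)T/2$, and its integral is still $1$. It crosses every interval of values in its range at least twice, so its increasing rearrangement is $\frac12$-Lipschitz. Its variance is therefore at most $A^2/12$, that is,
$$\int_0^Tg^2+\frac{k^3T^3}{12}\le\frac{A^3}6+\frac1{2A}.$$
Equality holds when $g$ has slopes $-1,+1,-1$. Sliding the rising piece moves $\int g$ between $\pm T^2/T_*^2$, so one such function is a ramp. Thus the maximum of $Q$ is
$$Q^+(T)=\frac{(1-k^2)(1+3k)}{48}T^3+\frac1{(1+k)T}-kT.$$

This function is convex. For two ramps of total length $(1+x)T_*$, where $x\ge1$, the largest value of $Q_1+Q_2$ is therefore
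$$Q^+(T_*)+Q^+(xT_*)=\frac{T_*(1+x)^2}{12x}\Big[(3k+1)(x-1)^2-2(3k-1)\Big].$$
For $k\ge1/3$, this is negative until $x=1+\sqrt{2(3k-1)/(3k+1)}$, where it vanishes. Eq. (6) gives (i). The first ramp has length $T_*$, so it starts with $y''=1-k$.

The other cases follow by minimizing $Q$, which is done in Appendix A. ∎

### 3.4 The Extremal Example

In the interiors of the four ranges, the maximizers constructed have the forms CCCC, symmetric CSCSC, asymmetric CSCSC and CCSC. At $k=1/3$ the form is CCC, and this extremal has an exact counterpart at finite scale.

**Proposition 6.** *Let $O$ be an open ball of radius $3$ in $\mathbb R^n$, and let $\alpha$ follow a great circle of its boundary. For every $0<\varepsilon<2$,*
$$N(\varepsilon)\ge\frac{\ell}{12\arcsin\sqrt{\varepsilon/8}}.$$

**Proof.** On an interval of length $h=3\theta\le2\pi$, the heading of $\alpha$ relative to the chord increases uniformly from $-\theta/2$ to $\theta/2$. In the same plane, let the heading of $\beta$ sweep this range up, down and up again at unit rate. The two headings have the same end values and the same distribution. Hence the displacements agree, and $\beta$ is a competitor.

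Both midpoints lie on the perpendicular bisector of the chord. Measured toward the center, their heights over the chord are $-3(1-\cos\frac\theta2)$ and $1-\cos\frac\theta2$. Thus
$$V(I)\ge4\big(1-\cos\tfrac\theta2\big)=8\sin^2(h/12).$$
By monotonicity, longer intervals have $V(I)\ge2$. Every certified interval therefore has length at most $12\arcsin\sqrt{\varepsilon/8}$. ∎

## 4 Mesh Refinement and the Complexity Theorem

Throughout this section, $\alpha$ is a fixed feasible path and $K=\{s:\alpha(s)\in\partial O\}$ is its contact set.

### 4.1 Local Violation of the Envelope

We call $O$ *regular along* $\alpha$ if, for almost every $s\in K$, it coincides near $\alpha(s)$ with one side of a $C^1$ hypersurface. Finite unions of discs qualify, since $\alpha$ meets each intersection point of their circles only finitely often. Let $\nu(s)$ be the unit normal pointing into $O$, and set
$$w(s)=W(\alpha''(s),\nu(s))\ \text{ on }K,\qquad w(s)=0\ \text{ off }K.$$
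We assume neither continuity of the curvature nor any structure of $K$.

**Lemma 7.** *For almost every $s$, as intervals $I\ni s$ shrink to $s$, we have $\limsup V(I)/|I|^2\le1/18$. If $O$ is regular along $\alpha$, then $V(I)/|I|^2\to w(s)$ for almost every $s$.*

**Proof.** At a Lebesgue point $s$ of $\alpha''$, Lemma 3 applies to any sequence of such intervals, with $e=\alpha'(s)$ and $\boldsymbol k=\alpha''(s)$. Feasibility gives $\delta(\beta)\le|\beta-\alpha|$. The first claim follows from Lemma 3(a) and Theorem 4.

If $s\notin K$, then $V(I)=0$ for short $I$. It remains to consider regular contact points $s\in(0,\ell)$ that are Lebesgue points of $\alpha''$ and density points of $K$.

Write $\partial O$ as a graph over its tangent plane at $\alpha(s)$, and let $D(p)$ be the height of $p$ above this graph in the direction $\nu=\nu(s)$. As $p\to\alpha(s)$,
$$\nabla D(p)\to\nu,\qquad \delta(p)=(1+o(1))\max\{D(p),0\}.$$
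Near $s$ we have $D(\alpha)\le0$, with equality on $K$. In particular, $\nu\perp e$. With $h=|I|$, Eq. (1) gives
$$D(\beta)=D(\alpha)+\nu\cdot(\beta-\alpha)+o(h^2)$$
uniformly on $I$ and over all competitors. Lemma 3(a) now yields $V(I)\le(w(s)+o(1))h^2$.

Conversely, Lemma 3(b) provides competitors with $\nu\cdot(\beta-\alpha)=(w(s)+o(1))h^2$ at some point of $I$. By density, a point of $K\cap I$ lies within $o(h)$ of it. Moving to that point changes $\beta-\alpha$ by $o(h^2)$, by Eq. (1). There $D(\alpha)=0$, which proves the lower bound. ∎

### 4.2 Refinement Rules and the Complexity Theorem

We consider two rules, both applied to the fixed path with the exact envelope.

- *Bisection*, the rule of [2]: starting from a fixed mesh, halve every interval with $V(I)>\varepsilon$ until none remains.
- *Backtracking* with ratio $\rho>1$: at the current mesh point $s$, start with $h=\ell-s$ and divide $h$ by $\rho$ until $V([s,s+h])\le\varepsilon$. Take $s+h$ as the next mesh point.

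Both terminate, since intervals of length at most $2\sqrt\varepsilon$ are always accepted.

**Theorem 8.** *Let $\alpha$ be a feasible path of length $\ell$ in $\mathbb R^n$, $n\ge2$.*

*(a) For an arbitrary open forbidden region,*
$$\limsup_{\varepsilon\to0}\sqrt\varepsilon\,N(\varepsilon)\le\frac{\ell}{\sqrt{18}}.$$

*(b) If $O$ is regular along $\alpha$, then*
$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,N(\varepsilon)=\int_K\sqrt{W(\alpha''(s),\nu(s))}\,ds.$$
*The limit equals $\ell/\sqrt{18}$ exactly when $K=[0,\ell]$ and $\alpha''=\nu/3$ almost everywhere.*

*(c) If backtracking produces $N_\rho(\varepsilon)$ intervals, then $\limsup\sqrt\varepsilon\,N_\rho(\varepsilon)$ is at most $\rho$ times the right side of (a), and of (b) in the regular case. The same holds for bisection with $\rho=2$.*

**Proof.** We begin with (c). Apart from a bounded number of exceptions, each final interval $I$ lies in a rejected interval $I^+$ of length $\rho|I|$. Therefore
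$$\sqrt\varepsilon<\sqrt{V(I^+)}=\rho\int_I\frac{\sqrt{V(I^+)}}{|I^+|}\,ds.$$
At most $\ell\varepsilon^{-1/4}$ intervals are longer than $\varepsilon^{1/4}$, and these are negligible. Sum the inequality over the others. The integrand is at most $1/2$, and Lemma 7 bounds its upper limit almost everywhere by $1/\sqrt{18}$, or by $\sqrt w$ in the regular case. The reverse Fatou lemma proves (c). Letting $\rho\downarrow1$ proves (a) and the upper bound in (b).

For the lower bound, take an optimal mesh and insert all multiples of $\varepsilon^{1/4}$. The new mesh still certifies $\varepsilon$. If $I(s)$ denotes its interval containing $s$, then
$$\sqrt\varepsilon\,\big(N(\varepsilon)+\ell\varepsilon^{-1/4}\big)\ge\sum_I\sqrt{V(I)}=\int_0^\ell\frac{\sqrt{V(I(s))}}{|I(s)|}\,ds.$$
By Lemma 7 and dominated convergence, the right side tends to $\int\sqrt w$. The equality case follows from Theorem 4, since $K$ is closed. ∎

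In physical units, (a) reads $N(\varepsilon)\le(1+o(1))\,\ell\sqrt{\kappa_m/(18\varepsilon)}$.

The factor two for bisection cannot be reduced. Along the boundary of a disc of radius $R>1$, the value $V(I)$ depends only on $|I|$. Choose $\varepsilon$ just below its value at length $2^{-j}\ell$. Bisection then returns at least $2^{j+1}$ intervals, whereas $N(\varepsilon)=(1+o(1))2^j$.

### 4.3 Convex Patches and Isolated Contacts

Replacing the envelope by rectangles can cost more than any constant factor.

**Proposition 9.** *Let $\alpha$ follow less than half of the boundary of a forbidden disc of radius $R\ge1$, and let $0<\varepsilon<R$. Any cover of the envelopes by convex patches on which $\delta\le\varepsilon$ has at least $\ell/(2R\arccos(1-\varepsilon/R))$ patches in total.*

**Proof.** A patch containing two points of $\alpha$ contains their midpoint. These points therefore subtend an angle of at most $2\arccos(1-\varepsilon/R)$. Since the patches cover $\alpha$, the bound follows. ∎

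With at most $m$ patches per interval, the number of intervals thus exceeds $N(\varepsilon)$ asymptotically by a factor of at least $(8m^2R\,W(1/R))^{-1/2}$. This factor diverges as $R\downarrow1$. At $R=1$ the exact envelope needs one interval, while the patches need $\Omega(\varepsilon^{-1/2})$.

When $K$ has measure zero, the limit in Theorem 8(b) vanishes. Even so, a single contact can make $N(\varepsilon)$ unbounded.

**Proposition 10.** *Let $n=2$ and let $O$ be a disc of radius $R>1$. Suppose $K=\{s_0\}\subset(0,\ell)$, and the curvature of $\alpha$ toward the disc is continuous at $s_0$, with value $k\in(-1,1/R)\setminus\{0\}$. Then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

**Proof.** Shift the parameter so that $s_0=0$. The distance from $\alpha(s)$ to the disc is $(c+o(1))s^2$, where $c=(1/R-k)/2>0$. It is at least $c_1s^2$ everywhere, for some $c_1>0$. By Eq. (1), the interval $[-\sqrt\varepsilon,\sqrt\varepsilon]$ is certified. So are the intervals $[s,(1+2\sqrt{c_1})s]$ and their reflections. This proves the upper bound.

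Since $c<(1-k)/2$, the maximizer $y$ of Theorem 5 satisfies $y(t_1)-ct_1^2=2c_2>0$ at some $t_1$. If $b_j\downarrow0$ and $\theta_j\downarrow0$, Lemma 3(b) gives
$$V([\theta_jb_j,b_j])\ge(2c_2-o(1))b_j^2.$$
Hence there exist $\theta\in(0,1)$ and $b_0>0$ such that $V([\theta b,b])\ge c_2b^2$ for all $b\le b_0$. A certifying mesh must then have a point inside $[\theta^{i+1}b_0,\theta^ib_0]$ whenever $c_2\theta^{2i}b_0^2>\varepsilon$. ∎

## 5 Demonstration on a Fixed-Wing Problem

The algorithm of [2] solves the optimal control problem again after each refinement, so its trajectory depends on the mesh. We now give a problem in which this freedom does not lower the constant.

### 5.1 Path Planning Around a Circular No-Fly Zone

Let $O$ be the disc of radius $R>1$ centered at the origin, and put $k=1/R$. Let $\alpha$ be a counterclockwise boundary arc of angle $\Theta\in(0,\pi]$ and length $\ell=R\Theta$.

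A *trajectory* is an admissible planar path $\beta$, of any length $L$, with the same end locations and directions as $\alpha$ and with total turning $\int u=\Theta$. Here $u$ is its signed curvature. We add a flight time penalty to the energy cost of [2]:
$$J(\beta)=\int_0^L(u^2+\omega)\,ds,\qquad \omega>k^2.$$
Put $J^*=J(\alpha)$ and $\mu=(\omega-k^2)\Theta$.

Suppose $d\equiv|\beta|-R+\varepsilon\ge0$, where $0\le\varepsilon<R$. The end points subtend the angle $\Theta$, so $\int ds/|\beta|\ge\Theta$. Consequently,
$$L-(R-\varepsilon)\Theta\ge\int_0^L\frac d{|\beta|}\ge0. \tag{8}$$
Expanding the square gives
$$J(\beta)-J^*+\mu\varepsilon=\int_0^L(u-k)^2+(\omega-k^2)\big(L-(R-\varepsilon)\Theta\big). \tag{9}$$
With $\varepsilon=0$, these relations show that $\alpha$ is optimal among feasible trajectories.

### 5.2 Lower Bound Under Re-Optimization

**Theorem 11.** *In this problem, let $\beta_j$ be trajectories with $J(\beta_j)\le J^*+\eta_j$. Suppose $\beta_j$ has a mesh of $N_j$ intervals that certifies $\varepsilon_j$. If $\varepsilon_j,\eta_j\ge0$ and $0<\sigma_j\equiv\varepsilon_j+\eta_j/\mu\to0$, then*
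$$\liminf_{j\to\infty}N_j\sqrt{\sigma_j}\ge\ell\sqrt{W(1/R)}.$$

**Proof.** Drop the index $j$, and pass to a subsequence on which $N\sqrt\sigma$ tends to its lower limit $c$. We may assume that $c$ is finite.

Eqs. (8) and (9) give $L\to\ell$ and $\int(u-k)^2\le\mu\sigma$. Hence the location and direction of $\beta$ converge uniformly to those of the circle. It follows that $d'\to0$ uniformly, and that
$$d''=\frac{1+\beta\cdot\beta''-(d')^2}{|\beta|}\to0\quad\text{in }L^1.$$
The same two equations give $\int d/|\beta|\le\Theta\sigma$, so
$$\int d\le(\ell+o(1))\sigma. \tag{10}$$

On any interval of length $b$, the standard interpolation inequality
$$\int|d'|\le C\Big(b^{-1}\int|d|+b\int|d''|\Big)$$
holds with an absolute constant $C$. Sum it over equal intervals of length $b\sim A\sqrt\sigma$. This gives $\int|d'|\le(C\ell/A+o(1))\sqrt\sigma$ for every fixed $A>0$. Therefore
$$\int|d'|=o(\sqrt\sigma). \tag{11}$$

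Fix $B>0$ and insert all multiples of $B\sqrt\sigma$ into the mesh. The resulting number $N'$ of intervals satisfies $N'\sqrt\sigma\le c+\ell/B+o(1)$. Intervals shorter than $\sigma^{3/4}$ have total length $o(1)$. Denote the lengths of the other intervals by $h_i$. On each of them, the mean of $(u-k)^2$ is at most $\mu\sigma^{1/4}$.

Any sequence of these intervals therefore has a subsequence to which Lemma 3 applies, with $\boldsymbol k=k\nu$ and $\nu$ pointing to the center. It follows that, uniformly in $i$, some competitor is closer to the center than $\beta$ by $(W(k)-o(1))h_i^2$ at some parameter $s_i$. Since the mesh certifies $\varepsilon$,
$$d(s_i)\ge(W(k)-o(1))h_i^2.$$
Multiply by $h_i$ and sum. Eqs. (10) and (11) give
$$(W(k)-o(1))\sum_ih_i^3\le\int d+B\sqrt\sigma\int|d'|\le(\ell+o(1))\sigma.$$
By Hölder's inequality, $\sum h_i^3\ge(\ell-o(1))^3/(N')^2$. Hence $c+\ell/B\ge\ell\sqrt{W(k)}$. Letting $B\to\infty$ completes the proof. ∎

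Imposing the constraint only at the mesh points relaxes the problem. If the dynamics are integrated exactly, a global minimizer of the relaxed problem therefore costs at most $J^*$. Theorem 11 with $\eta_j=0$ shows that any refinement rule with such a solver needs $(1-o(1))\,\ell\sqrt{W(1/R)/\varepsilon}$ intervals. By Theorem 8, this many already suffice for $\alpha$ itself.

Taking $\varepsilon_j=0$ instead gives the price of certifying zero violation with $N$ intervals:
$$J-J^*\ge(1-o(1))\,\frac{\mu\,W(1/R)\,\ell^2}{N^2}\qquad(N\to\infty).$$

### 5.3 Numerical Values

Table 1 evaluates Theorem 5 for circular no-fly zones.

*Table 1. The coefficient $W$ as a function of the radius, in turning radii.*

| $R$ | 1 | 1.1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $W(1/R)$ | 0 | 0.005 | 0.027 | 0.056 | 0.042 | 0.024 |

The vehicle of [2] has a turning radius of 900 m and a tolerance of 50 m. On the boundary of a zone of radius 2.7 km, the asymptotic formula gives a mesh spacing of 900 m. Proposition 6 shows, without passing to a limit, that no interval longer than 902 m can be certified there. The termination argument of [2] uses a spacing of 50 m.

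## 6 Conclusion

For exact data, we have determined the leading coefficient of the number of mesh points needed to certify a fixed feasible path against a regular forbidden region. Its largest value per unit length is $\sqrt{\kappa_m/18}$ in every dimension, and it is attained at an obstacle of three turning radii. No improvement of the patches or the refinement rule can go below this coefficient while using the same data. In the example of Section 5, re-optimization cannot either. An explicit formula for $W(\boldsymbol k,\nu)$ in dimension three and above remains open.

## Appendix A. Proof of Theorem 5 for $k\le1/3$

We first minimize $Q$ over ramps of length $T$. Let $g_-$ and $g_+$ be the smallest and largest $1$-Lipschitz functions with the end values in Eq. (7). Choose $m$ so that
$$g=\max\{g_-,\min\{m,g_+\}\}$$
has integral $1$. This function is $1$-Lipschitz and minimizes $(g-m)^2$ pointwise. It therefore minimizes $\int g^2$ among ramps.

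Put $T_0=\sqrt{2/(a(1-a))}>T_*$. There are two cases.

- If $T\ge T_0$, then $m=1/((1-a)T)\le aT/2$, and $\int g^2=a^3T^3/12+m$.
- If $T_*\le T<T_0$, then $g$ has slopes $+1,0,-1$ and $m=T/2-z$, where $z=\sqrt{T^2/T_*^2-1}$. Here $\int g^2=T^3/12-z^2T+4z^3/3$.

The minimum of $Q$ is therefore
$$Q^-(T)=\begin{cases}\dfrac{T(1-2z^2)+4z^3}3-kT,&T_*\le T\le T_0,\\[2mm] \dfrac1{(1-a)T}-\dfrac{a^2(1-a)T^3}{12}-kT,&T\ge T_0.\end{cases} \tag{A.1}$$

Let $\psi_*=\operatorname{artanh}\tau$, so that $\cosh\psi_*=T_0/T_*$ and $\cosh2\psi_*=1/a$. Parametrize the first branch by
$$T=T_*\cosh(\psi_*-\psi)=T_0(\cosh\psi-\tau\sinh\psi),\qquad0\le\psi\le\psi_*,$$
and the second by $T=T_0\exp\psi$, $\psi\ge0$. On both branches, differentiation gives
$$\frac{dQ^-}{dT}=-a\cosh2\psi-k. \tag{A.2}$$
Thus $Q^-$ decreases strictly to $-\infty$. So does the continuous function
$$M(\Lambda)=\min\{Q^-(T_1)+Q^-(T_2):T_1+T_2=\Lambda,\ T_*\le T_1\le T_2\}.$$
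Since $M(2T_*)=2T_*(\frac13-k)\ge0$, Eq. (6) shows that $W(k)^{-1/2}$ is the unique zero of $M$.

We next find the optimal split. Let $\psi_i$ be the parameter of $T_i$, and define the increasing function
$$\Sigma(\psi)=T_0\big(2\cosh\psi+(1-\tau)\sinh\psi\big).$$
It is the sum of the two lengths with parameter $\psi$. For fixed $\Lambda$ and $T_1<T_2$, the derivative of $Q^-(T_1)+Q^-(\Lambda-T_1)$ in $T_1$ is $a(\cosh2\psi_2-\cosh2\psi_1)$. This is positive if $T_1\ge T_0$, and otherwise has the sign of $\Lambda-\Sigma(\psi_1)$. Since $\psi_1$ decreases as $T_1$ increases to $T_0$, the minimum occurs at:

- $T_1=T_2$, if $\Lambda\le2T_0$;
- $\psi_1=\psi_2=\psi$ on opposite branches, if $\Lambda=\Sigma(\psi)$ with $0\le\psi\le\psi_*$;
- $T_1=T_*$, if $\Lambda\ge\Sigma(\psi_*)$.

In particular, $M(2T_0)=2T_0(a/3-k)$.

If $k>0$, this value is negative. The zero of $M$ is then $2T$, where $T<T_0$ and $Q^-(T)=0$. Substituting $x=z/\sqrt{1+z^2}\in[0,\tau]$ in Eq. (A.1) gives (ii).

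If $k=-a$, the value is positive. Integrating Eq. (A.2) along both branches gives, with $x=\tanh\psi$,
$$M(\Sigma(\psi))=\tfrac23aT_0\cosh^3\psi\,\big(4-6x^2-(1-\tau)x^3\big).$$
At $x=\tau$, the last factor equals $(1+\tau)(\tau^3-2\tau^2-4\tau+4)$. The cubic decreases on $[0,1]$, so this is nonpositive exactly when $a\le a_0$. In that case the zero lies in the second range, and $W=\Sigma(\psi)^{-2}$ gives (iii).

If $a\ge a_0$, then $T_1=T_*$ and $T_2>T_0$. With $x=T_*/T_2$, the equation $M=0$ becomes
$$\frac13+a+\frac{(1+a)x}4-\frac{a^2}{3(1+a)x^3}+\frac ax=0.$$
Together with $W=(T_*+T_2)^{-2}$, this gives (iv).

In all three cases, the functions $g$ are piecewise linear and $T_1<T_0$. The maximizer is therefore piecewise quadratic and starts with $y''=1-k$. ∎
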